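# ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING BEYOND THE BELLMAN RADIUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax cost of learning a robust average-reward policy when the robust optimal gain may depend on the initial state. The ambiguity sets are rectangular $f$-divergence balls that can delete transitions but cannot create them. We assume that positive transition probabilities are bounded below, and that every set of successors too heavy to be deleted is too heavy by a fixed margin. We need no Bellman solution, bias span or mixing time. Each announced policy is charged its robust suboptimality at the worst state. For KL and $\chi^2$ balls, the single-trajectory minimax regret with $S$ states, $A$ actions and diameter $D$ is $\widetilde\Theta(\min\{T,\,S(DA)^{1/5}T^{4/5}\})$. With a simulator, the sample complexity is $\widetilde\Theta(S^5A/\varepsilon^4)$. If deletable sets also keep a margin, the rates become $\widetilde\Theta(\min\{T,\,S(DA)^{1/3}T^{2/3}\})$ and $\widetilde\Theta(S^3A/\varepsilon^2)$. The lower bounds require $S$ to be large, the margins and $\varepsilon$ to be small, and $\log S\lesssim D\le2^{S/2}$. The first pair also excludes one value of the radius. Below the Bellman radius, the same families have regret $\widetilde O(\sqrt T)$ at fixed dimensions, so this radius is a statistical threshold.

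## 1 INTRODUCTION

A robust MDP evaluates a policy under the least favorable kernel near a nominal model $P$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). Under the average-reward criterion, an adversary who can delete transitions may trap the process in one region while the controller secures another. The optimal robust gain is then a vector. Anonymous (2027) identified the exact radius $\delta_f^{\rm bell}(P)$ from which this happens for some reward. For divergences that cannot create transitions, that paper obtained $\widetilde\Theta(\sqrt T)$ policy regret below this radius. At and above it, the regret was left undefined.

Other finite-sample analyses also assume a constant gain, and control estimation errors through a bias span, a mixing time or a contraction. These tools are unavailable beyond the Bellman radius. This regime is easy to enter. It suffices that one region has an exit light enough to delete, while another region can be held forever.

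We study learning in this regime. Write $g_P^\pi(s)$ for the robust gain of $\pi$ from $s$, and $g_P^*(s)$ for its optimal value. A policy intended for deployment from an unspecified state has loss

$$\operatorname{gap}_P(\pi):=\max_{s}\,\big[g_P^*(s)-g_P^\pi(s)\big].$$

Our regret sums this loss over the announced policies. We work with *regular* kernels, whose positive entries and undeletable masses keep a fixed margin (Section 3). Every kernel is regular for some margin. Our contributions are:

- We prove that, for KL and $\chi^2$ balls, the robust gain is $1/2$-Hölder on regular kernels, with a constant linear in $S$. This holds at every radius and for every chain structure.
- We obtain upper and lower bounds that match in $S$, $A$, $D$ and $T$ up to a logarithm, in the parameter range of Theorem 5. The regret is $S(DA)^{1/5}T^{4/5}$, and the simulator complexity is $S^5A/\varepsilon^4$. To our knowledge, these are the first finite-sample guarantees for robust average-reward control with a state-dependent gain.
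- We show that the exponent jumps from $1/2$ to $4/5$ at the Bellman radius. The new exponent exceeds even the $2/3$ known for adversaries that can create transitions. It is set by the curvature of $f$ at one point: flatness of order $\kappa$ there gives $2\kappa/(2\kappa+1)$.
- We show that regret becomes linear if the probability bound, the margin or communication is dropped. Nevertheless, one learner has nearly logarithmic regret on every fixed communicating MDP, without knowing its margins.

## 2 RELATED WORK

The deletion cost, the Bellman radius and the announcement protocol come from Anonymous (2027). That paper matches horizon exponents under a bounded local bias span and leaves the dependence on dimensions open. Latham & Moharrami (2026) prove $\widetilde O(\sqrt T)$ policy regret for KL balls that are small relative to the transition probabilities. With a simulator, Yang et al. (2026) obtain sharp span-based rates for total variation under a unichain assumption. Lu et al. (2026) give bounds under weak communication in terms of the bias span and the smallest transition probability.

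For state-dependent robust gains, Grand-Clément et al. (2026) study optimal policies, and Wang & Atia (2026) develop vector Bellman equations and planning. Neither gives sample bounds. For nominal multichain MDPs, Zurek & Chen (2024) obtain the rate $\varepsilon^{-2}$ in terms of span and transient time.

Slow rates for estimating a robust expectation are known to arise from rare events and the growth of $f$ at infinity (Duchi & Namkoong, 2021; Li, 2026). Our slow rates occur with all probabilities bounded below. Their source is a loss of strict feasibility, which is a classical cause of square-root sensitivity in optimization (Bonnans & Shapiro, 2000).

We use several established tools. Multiplicative perturbation bounds from spanning forests appear in O'Cinneide (1993) and, for games, in Solan (2003). Our sample collection follows Kearns & Singh (2002) and Tarbouriech et al. (2021). Theorem 4 uses the optimism of Jaksch et al. (2010) and the policy completion of Anonymous (2027). The lower bounds combine hidden actions (Auer et al., 2002) with costly observations (Bartók et al., 2011).

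## 3 PRELIMINARIES

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known, and the kernel $P$ is unknown. A *row* is a distribution $P_{s,a}$ on $\mathcal S$. We write $\Pi$ for the stationary randomized policies and TV for total variation distance. The *diameter* is the maximum, over ordered pairs of states, of the least expected travel time between them. A kernel is *communicating* if its diameter is finite.

Fix $\delta>0$ and a continuous convex $f:[0,\infty)\to\mathbb R$ with $f(1)=0$ and $f(t)/t\to\infty$. For a row $p$, let

$$D_f(\xi\|p):=\sum_{y:p(y)>0}p(y)f\Big(\frac{\xi(y)}{p(y)}\Big),\qquad \mathcal U(p):=\{\xi:\operatorname{supp}\xi\subseteq\operatorname{supp}p,\ D_f(\xi\|p)\le\delta\}.$$

Let $\mathcal U(P)$ be the product of these sets over all rows. If $g^\pi[Q](s)$ is the average reward under the kernel $Q$, then

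$$g_P^\pi(s):=\inf_{Q\in\mathcal U(P)}g^\pi[Q](s),\qquad g_P^*(s):=\sup_{\pi\in\Pi}g_P^\pi(s).$$

We use two groups of facts from Anonymous (2027, Lemmas 2–5 and Theorem 3).

**(F1)** Let $\theta(x):=xf(0)+(1-x)f(1/(1-x))$. If $p(E)<1$, the least divergence of a row vanishing on $E$ is $\theta(p(E))$, attained by $p(\cdot\mid E^c)$. The function $\theta$ is convex and nondecreasing, with $\theta(0)=0$. There is a *critical mass* $q\in(0,1)$ such that $\theta(q)=\delta$, and $\theta(x)\le\delta$ exactly when $x\le q$. We call $E$ *deletable* if $p(E)\le q$.

**(F2)** We have $\delta\ge\delta_f^{\rm bell}(P)$ exactly when there are disjoint nonempty sets $I,J$ such that $P_{s,a}(I^c)\le q$ for all $s\in I$ and all $a$, and each state of $J$ has a row supported in $J$. Otherwise, for every reward, the equation $g+h(s)=\max_a\{r(s,a)+\min_{\xi\in\mathcal U(P_{s,a})}\xi^\top h\}$ has a solution, and $g_P^*\equiv g$.

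Set $t_\star:=1/(1-q)$. **We assume throughout** that $f$ is $C^2$ on $(0,\infty)$, that $f''(t)>0$ for $t\ne t_\star$, and that $f''(t)\asymp|t-t_\star|^{\kappa-2}$ near $t_\star$ for some $\kappa\ge2$. KL, $\chi^2$ and all Cressie–Read divergences of order above one have $\kappa=2$ at every radius. Every $\kappa>2$ also occurs: take $f''(t)=|t-3|^{\kappa-2}$ and $\delta=\theta(2/3)$.

**Definition 1.** A row $p$ is *$B$-regular* if its positive entries are at least $1/B$ and no set has mass in $(q,q+1/B)$. It is *$B$-separated* if, in addition, no set has mass in $(q-1/B,q]$.

Let $\mathfrak P_\kappa(B)$ and $\mathfrak P_1(B)$ be the kernels whose rows are all $B$-regular and all $B$-separated, respectively. The index $\nu\in\{\kappa,1\}$ always denotes one of these two cases. Let $\mathfrak P_\nu(B,D)$ be the members with diameter at most $D$. Like the margins of Anonymous (2027), regularity constrains only the undeletable side of $q$. Every kernel lies in some $\mathfrak P_\kappa(B)$.

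In round $t$, the learner announces $\pi_t\in\Pi$, draws $A_t\sim\pi_t(\cdot\mid S_t)$, and observes $S_{t+1}\sim P_{S_t,A_t}$. Its regret is

$$\operatorname{Reg}(T):=\sum_{t<T}\operatorname{gap}_P(\pi_t).$$

Let $\mathfrak R_T(\mathfrak P)$ be the minimax expected regret over $P\in\mathfrak P$, rewards and initial states. A simulator instead lets the learner sample any row. Let $\mathfrak N_\varepsilon(\mathfrak P)$ be the least total sample budget with which an adaptive algorithm can output $\pi$ satisfying $\mathbb E\operatorname{gap}_P(\pi)\le\varepsilon$ throughout $\mathfrak P$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $f,\delta,B$.

## 4 STABILITY WITHOUT A BELLMAN EQUATION

A small additive change in an adversarial row can open an exit from a recurrent class and change the gain by a constant. We therefore match adversarial rows multiplicatively, which preserves both zeros and very small entries.

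**Lemma 1.** *There are $C,\eta_0>0$ with the following property. Let $p,p'$ both be $B$-regular ($\nu=\kappa$) or both be $B$-separated ($\nu=1$), with $\mathrm{TV}(p,p')\le\eta\le\eta_0$. For every $\xi\in\mathcal U(p)$ there is $\xi'\in\mathcal U(p')$ such that, coordinatewise,*

$$e^{-C\eta^{1/\nu}}\xi\le\xi'\le e^{C\eta^{1/\nu}}\xi.$$

**Theorem 1.** *If $P,P'\in\mathfrak P_\nu(B)$ and corresponding rows are within $\eta$ in total variation, then*

$$|g_P^\pi(s)-g_{P'}^\pi(s)|\le CS\eta^{1/\nu}\qquad\text{for all }\pi\in\Pi,\ s\in\mathcal S.$$

The exponent has a simple explanation. Suppose an exit of mass $q-\eta$ leads to a region of higher gain. The adversary must delete all of it, since any residual exit is eventually taken. Only a budget of order $\eta$ remains, and the surviving likelihood ratios are near $t_\star$. Tilting them by $v$ costs about $v^\kappa$, so the adversary can afford $v\asymp\eta^{1/\kappa}$. These tilts accumulate along a chain of length $S$.

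## 5 LEARNING AT EVERY RADIUS

If a set has mass exactly $q$, its empirical mass exceeds $q$ about half the time, however many samples are used. Plain plug-in estimation can therefore fail. We round toward deletability.

Given an empirical row $\bar p$ and a tolerance $\eta$, a *rounding* is any row $\hat p$ satisfying

$$\operatorname{supp}\hat p\subseteq\operatorname{supp}\bar p,\qquad \mathrm{TV}(\hat p,\bar p)\le\eta,\qquad \hat p(E)\le q\ \text{ whenever }\ \bar p(E)\le q+\eta.\tag{1}$$

If no such row exists, we keep $\bar p$.

**Algorithm 1** (collect, round, commit; inputs $n,\eta$).

1. Let $G$ be the set of states where some action has fewer than $n$ samples. While $G\neq\varnothing$, follow a deterministic policy minimizing the expected time to reach $G$ in the empirical model. On arrival, take an action with fewer than $n$ samples and update $G$. Keep only the first $n$ samples of each row.
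2. Round every empirical row to obtain $\hat P$.
3. In all remaining rounds, announce a deterministic policy that is robust optimal for $\hat P$ from every state.

Step 1 uses only rows outside $G$, and these already have $n$ samples. The policy in Step 3 exists by Lemma 3.

**Theorem 2.** *For $\nu\in\{\kappa,1\}$, all $S,A,D,T\ge1$ and $\varepsilon\in(0,1)$,*

$$\mathfrak R_T(\mathfrak P_\nu(B,D))\le C\,S\,(DA)^{\frac1{2\nu+1}}\,T^{\frac{2\nu}{2\nu+1}}\log^{\frac1{2\nu}}(2SAT),$$

$$\mathfrak N_\varepsilon(\mathfrak P_\nu(B))\le C\,SA\,(S/\varepsilon)^{2\nu}\log(2SA/\varepsilon).$$

The simulator bound needs no communication assumption. For a fixed instance, the margins need not be known.

**Theorem 3.** *For every sequence $a_T\to\infty$, there is a learner that knows only $f,\delta,r,T$ and has $\mathbb E\operatorname{Reg}(T)=O(a_T\log T)$ on every communicating kernel. The implied constant depends on the instance.*

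There are two settings in which square-root regret is possible. One is below the Bellman radius. The other uses the weaker criterion

$$\operatorname{Reg}_{\rm cur}(T):=\sum_{t<T}\big[g_P^*(S_t)-g_P^{\pi_t}(S_t)\big],$$

which equals the regret of Anonymous (2027) when the optimal gain is constant.

**Theorem 4.** *Fix $S,A,B$. There are learners with the following uniform guarantees, whose constants may depend on $S,A,B,f,\delta$.*

*(i) $\mathbb E\operatorname{Reg}(T)=O(\sqrt T\log^{3/2}T)$ for all communicating $P\in\mathfrak P_\kappa(B)$ with $\delta<\delta_f^{\rm bell}(P)$.*

*(ii) $\mathbb E\operatorname{Reg}_{\rm cur}(T)=O(\sqrt T\log^{3/2}T)$ for all $P\in\mathfrak P_\kappa(B)$, at every radius and without communication.*

The criterion in (ii) lets a learner settle in one recurrent class and ignore its policy elsewhere. It does not certify a policy for deployment from other states.

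## 6 MINIMAX RATES

**Theorem 5.** *Let $\nu\in\{\kappa,1\}$. If $\nu=\kappa$, assume $q\ne1/2$. There are positive constants $B_0,S_0,C_0,c,\varepsilon_0$, depending only on $f,\delta$, such that the following hold for $B\ge B_0$, $S\ge S_0$ and $A\ge2$.*

*(i) If $C_0\log S\le D\le2^{S/2}$, then for every $T$,*

$$\mathfrak R_T(\mathfrak P_\nu(B,D))\ge c\min\Big\{T,\ S\,(DA)^{\frac1{2\nu+1}}\,T^{\frac{2\nu}{2\nu+1}}\Big\}.$$

*(ii) If $\varepsilon\le\varepsilon_0$, then $\mathfrak N_\varepsilon(\mathfrak P_\nu(B))\ge c\,SA\,(S/\varepsilon)^{2\nu}$.*

*Both bounds are witnessed by communicating kernels with $\delta\ge\delta_f^{\rm bell}(P)$.*

The condition $q\ne1/2$ excludes one radius, which is $\delta=\log2$ for KL. At that radius, a set just below the critical mass has a complement just above it, which regularity forbids.

For KL and $\chi^2$, Theorems 2, 4 and 5 give the following rates on communicating kernels, up to logarithms and the trivial bound $T$.

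| Regime | Margin | Regret |
|---|---|---|
| $\delta<\delta_f^{\rm bell}$ | regular | at most $\sqrt T$, at fixed $S,A$ |
| $\delta\ge\delta_f^{\rm bell}$ | separated | $S(DA)^{1/3}T^{2/3}$ |
| $\delta\ge\delta_f^{\rm bell}$ | regular, $q\neq1/2$ | $S(DA)^{1/5}T^{4/5}$ |

None of the assumptions defining these families can simply be removed.

**Proposition 1.** *Take $S=3$, $A=2$, and sufficiently large $B,D$. If we drop from $\mathfrak P_\kappa(B,D)$ the lower bound on positive entries, the margin above $q$, or the diameter bound, then the minimax regret is at least $T/5$ for all large $T$.*

## 7 CONCLUSION AND LIMITATIONS

On regular kernels, robust average-reward policies can be learned beyond the Bellman radius with polynomially many samples and no span parameter. The Bellman radius separates square-root regret from strictly slower rates. The boundary behavior of $f$ decides which transitions can change, and its curvature at $t_\star$ decides the exponent in the regular family.

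The exponent $4/5$ is a worst-case rate caused by nearly critical rows. Theorem 3 shows that each fixed communicating instance is eventually much easier. We have not optimized the dependence on $B$, $f$ or $\delta$, and we do not determine the rate for regular kernels at $q=1/2$. Our algorithms use exact robust planning, and we make no claim about their running time.

## A STABILITY OF THE ROBUST GAIN

### A.1 Proof of Lemma 1

Take $0<\eta\le\eta_0<1/B$. By regularity, $p$ and $p'$ have the same support $Z$ and the same deletable sets. Also $|Z|\le B$.

*Changing the center.* The derivative of $z\mapsto zf(x/z)$ is $f(w)-wf'(w)$ at $w=x/z$, and it is $f(0)$ when $x=0$. For $0<w\le B$, convexity places it between $f(B)-Bf'(B)$ and $f(0)$. Hence there is a constant $L_0>0$ such that every row $\zeta$ supported in $Z$ satisfies

$$|D_f(\zeta\|p)-D_f(\zeta\|p')|\le L_0\eta.\tag{2}$$

*Small coordinates are deletable.* Consider the pairs $(x,z)\in[0,1]^2$ with $z\ge q+1/B$ and $(x,1-x)\in\mathcal U((z,1-z))$. This set is compact by lower semicontinuity of the divergence. By (F1), it contains no point with $x=0$. Let $x_0\in(0,1]$ be a lower bound for $x$ on this set. Jensen's inequality on the partition $\{E,E^c\}$ gives

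$$\xi\in\mathcal U(p),\quad p(E)>q\quad\Longrightarrow\quad\xi(E)\ge x_0.$$

Fix $\xi\in\mathcal U(p)$, and set

$$\tau:=x_0/B,\qquad E:=\{y\in Z:\xi(y)<\tau\},\qquad F:=Z\setminus E.$$

Then $\xi(E)<x_0$, so $p(E)\le q$ and $p'(E)\le q$. In particular, $F\neq\varnothing$.

*Separated rows.* Here $p(E)\le q-1/B$. By (F1) and convexity of $\theta$, the row $\xi^0:=p(\cdot\mid F)$ satisfies $D_f(\xi^0\|p)\le\delta(1-1/B)$. Also $\xi^0\le\xi/\tau$.

Put $\lambda:=L_0B\eta/\delta$, which is at most $1/2$ for small $\eta_0$, and let $\xi':=(1-\lambda)\xi+\lambda\xi^0$. Convexity and (2) give $D_f(\xi'\|p')\le\delta$. Finally, $(1-\lambda)\xi\le\xi'\le(1+\lambda/\tau)\xi$, which proves the claim for $\nu=1$.

*Regular rows.* On $F$, the ratio $L:=\xi/p$ lies in $[\tau,B]$. So does its mean $\bar L:=\xi(F)/p(F)$. Define the Jensen gap

$$J:=\sum_{y\in F}p(y)\big[f(L(y))-f(\bar L)\big].$$

On $[\tau,B]$ we have $f''(t)\ge c|t-t_\star|^{\kappa-2}$. Integrating twice gives $f(x)-f(z)-f'(z)(x-z)\ge c|x-z|^\kappa$ on this interval. Apply this with $z=\bar L$ and average. Since $p(y)\ge1/B$ and $L\ge\tau$ on $F$, we obtain

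$$\max_{y\in F}\big|\bar L/L(y)-1\big|\le CJ^{1/\kappa}.\tag{3}$$

Suppose first that $J>L_0\eta$. Let $\xi^0$ equal $\xi$ on $E$ and $\bar Lp$ on $F$. Then $D_f(\xi^0\|p)\le\delta-J$. Set $\lambda:=L_0\eta/J$ and $\xi':=(1-\lambda)\xi+\lambda\xi^0$. By convexity and (2),

$$D_f(\xi'\|p')\le\delta-\lambda J+L_0\eta=\delta.$$

On $E$ we have $\xi'=\xi$. On $F$, (3) gives $|\xi'/\xi-1|\le C\eta J^{1/\kappa-1}\le C\eta^{1/\kappa}$.

Suppose next that $J\le L_0\eta$. Let $\xi'$ equal $\xi$ on $E$ and $\bar L'p'$ on $F$, where $\bar L':=\xi(F)/p'(F)$. On $F$,

$$\frac{\xi'}{\xi}=\frac{p'}{p}\cdot\frac{p(F)}{p'(F)}\cdot\frac{\bar L}{L}=1+O(\eta^{1/\kappa}).$$

It remains to check that $\xi'$ is feasible. On $E$ we have $\xi<\tau\le p'$, so $\xi'/p'<1\le\bar L'$ there. Thus, for $0\le t<\bar L'$, the set $F_t:=\{y\in Z:\xi'(y)/p'(y)>t\}$ contains $F$. The identity

$$\xi'=\int_0^{\bar L'}p'(F_t)\,p'(\cdot\mid F_t)\,dt$$

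expresses $\xi'$ as a mixture of rows, each with divergence $\theta(p'(Z\setminus F_t))\le\theta(p'(E))\le\delta$. Hence $\xi'\in\mathcal U(p')$.

In both cases, decreasing $\eta_0$ gives the stated exponential bounds. ∎

### A.2 Proof of Theorem 1

We use the Markov chain tree theorem (Leighton & Rivest, 1983). For a finite chain $K$, consider the spanning forests of its transition graph that are directed toward their roots and have exactly one root in each recurrent class. Weight each forest by the product of its transition probabilities. The Cesàro limit $K^\infty(x,y)$ equals the weight of the forests in which $x$ is rooted at $y$, divided by the total weight.

**Lemma 2.** *Let $K,K'$ be chains on at most $S$ states with $e^{-\epsilon}K\le K'\le e^{\epsilon}K$. Their Cesàro limits agree entrywise within a factor $e^{2S\epsilon}$. So do their values of $1+\mathbb E_x\tau_G$, where $\tau_G$ is the hitting time of a nonempty set $G$.*

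*Proof.* The two chains have the same forests, and each forest has fewer than $S$ edges. This proves the first claim. For the second, take $x\notin G$ and merge $G$ into one state $*$ that jumps to $x$. The $(*,*)$ entry of the new Cesàro limit is $1/(1+\mathbb E_x\tau_G)$. ∎

Theorem 1 is trivial if $\eta>\eta_0$. Otherwise, fix $Q\in\mathcal U(P)$. Applying Lemma 1 to each row gives $Q'\in\mathcal U(P')$ within a factor $e^\epsilon$ of $Q$, where $\epsilon=C\eta^{1/\nu}$. The same bound holds for the chains induced by $\pi$.

Rewards are nonnegative, so Lemma 2 gives $g^\pi[Q']\le e^{2S\epsilon}g^\pi[Q]$. Gains lie in $[0,1]$, so $g^\pi[Q']\le g^\pi[Q]+4S\epsilon$. Take the infimum over $Q$, and then exchange $P$ and $P'$. ∎

### A.3 Policies optimal from every state

**Lemma 3.** *Every finite MDP with rectangular ambiguity has a deterministic policy $\pi$ with $g_P^\pi=g_P^*$.*

*Proof.* Fix $k\geq1$. For each deterministic $\pi$ and state $s$, choose a feasible kernel attaining $g_P^\pi(s)$ within $1/k$. Restrict the adversary to the finitely many rows of these kernels. The result is a finite average-reward game of perfect information. Both players in such a game have pure stationary strategies that are optimal from every state (Liggett & Lippman, 1969). Call them $\pi_k,Q_k$, and let $v_k$ be the value. For every $\pi\in\Pi$,

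$$g_P^\pi\le g^\pi[Q_k]\le v_k\le g_P^{\pi_k}+1/k.$$

Some deterministic policy equals $\pi_k$ for infinitely many $k$, and that policy is optimal. ∎

## B UPPER BOUNDS

If $\bar p$ is the empirical distribution of $n$ samples from a $B$-regular row $p$, then Hoeffding's inequality and a union bound over subsets of the support give

$$\mathbb P\big(\mathrm{TV}(\bar p,p)>\eta\big)\le2^Be^{-2n\eta^2}.\tag{4}$$

**Lemma 4.** *Let $P\in\mathfrak P_\nu(B)$. Suppose every empirical row is within $\eta\le1/(4B)$ of its true row. Then $\hat P\in\mathfrak P_\nu(2B)$, and every policy $\hat\pi$ optimal for $\hat P$ from all states satisfies $\operatorname{gap}_P(\hat\pi)\le CS\eta^{1/\nu}$.*

*Proof.* Each empirical row $\bar p$ has the same support as its true row $p$. If $\bar p(E)\le q+\eta$, then $p(E)<q+1/B$, so $p(E)\le q$. Thus $p$ satisfies (1), and a rounding $\hat p$ exists.

We have $\mathrm{TV}(\hat p,p)\le2\eta\le1/(2B)$. Hence the lower bound on entries and each margin of $p$ lose at most $1/(2B)$. Moreover, $p(E)\le q$ implies $\hat p(E)\le q$ by (1). Therefore $\hat P\in\mathfrak P_\nu(2B)$. Finally,

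$$\operatorname{gap}_P(\hat\pi)\le2\sup_\pi\|g_P^\pi-g_{\hat P}^\pi\|_\infty,$$

and Theorem 1 applies with parameter $2B$. ∎

### B.1 Proof of Theorem 2

For the simulator bound, take $\eta=c(\varepsilon/S)^\nu$ with $c$ small, and draw $\lceil(B+\log(2SA/\varepsilon))/\eta^2\rceil$ samples from each row. By (4), Lemma 4 applies with probability at least $1-\varepsilon/2$. It then gives a gap of at most $\varepsilon/2$.

For the regret bound, run Algorithm 1 with

$$n:=\big\lceil(T/(DA))^{2\nu/(2\nu+1)}\big\rceil,\qquad\eta:=\sqrt{(B+\log(2SAT))/n}.$$

If $S\eta^{1/\nu}\ge1/(4B)$, the claim follows from $\operatorname{Reg}(T)\le T$. Otherwise $B\eta\le1/(4S)$, $T>DA$, and $n\le2(T/(DA))^{2\nu/(2\nu+1)}$.

Call a row *accurate* if the empirical distribution of its first $n$ samples is within $\eta$ of the truth. By (4), all rows are accurate with probability at least $1-1/T$. The complementary event contributes at most one to the expected regret.

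Consider a trip to $G$, and condition on a past in which all rows outside $G$ are accurate. Their empirical entries are within a factor $e^{1/(2S)}$ of the true entries. Some deterministic policy reaches $G$ in true expected time at most $D$. Applying Lemma 2 to that policy and then to the empirical minimizer shows that the trip has expected length at most $e^2(D+1)$.

Each trip supplies one required sample, so there are at most $SAn$ trips. By Lemma 4,

$$\mathbb E\operatorname{Reg}(T)\le1+CDSAn+CTS\eta^{1/\nu}.$$

Substituting $n$ and $\eta$ proves the theorem. ∎

### B.2 Proof of Theorem 3

Set $n=\lceil a_T\log T\rceil$ and $\eta=a_T^{-1/4}$. Play uniformly until every row has $n$ samples, and then perform Steps 2 and 3 of Algorithm 1. On a fixed communicating kernel, collection takes $O(n)$ rounds in expectation.

The kernel is $B$-regular for some $B$. By (4), the probability of an inaccurate row is $o(1/T)$. Otherwise, for large $T$, Lemma 4 bounds the committed policy's gap by a quantity tending to zero. There are finitely many deterministic policies, so this gap is zero for all sufficiently large $T$. ∎

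### B.3 Proof of Theorem 4

In this subsection, constants may also depend on $S,A$. Put $H:=SB^S$. Under a deterministic policy and a $B$-regular kernel, any set that is reached almost surely is reached in expected time at most $H$.

*A Lipschitz bound on recurrent classes.* Let $\pi$ be deterministic, and let $R$ be a recurrent class of its chain under $P$. Let $P,P'\in\mathfrak P_\kappa(B)$ differ by at most $\eta$ on the rows used by $\pi$ in $R$. We claim that

$$g_{P'}^\pi(s)\le g_P^\pi(s)+C\eta,\qquad s\in R.\tag{5}$$

We may assume that $\eta$ is small, so these rows have equal supports. Write $p_s:=P_{s,\pi(s)}$. Apply (F2) to the irreducible one-action chain on $R$. It gives $g,h$ with $g=g_P^\pi$ on $R$ and

$$g+h(s)=r(s,\pi(s))+\min_{\xi\in\mathcal U(p_s)}\xi^\top h.$$

Since $h(s)\le1+p_s^\top h$, stopping at a minimizer of $h$ shows that the span of $h$ is at most $H$.

Let $\xi_s$ attain the minimum, and put $\lambda=L_0\eta/\delta$. By (2), the row $\xi_s':=(1-\lambda)\xi_s+\lambda p_s$ is feasible for $P'$. It satisfies

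$$r(s,\pi(s))+\xi_s'^\top h\le g+h(s)+\lambda H.$$

Telescoping along the chain $\xi'$ proves (5).

*Proof of (ii).* Use episodes. Let $n_i$ be the larger of one and the number of samples of row $i$ at the start of an episode. End the episode when some row $i$ has received $n_i$ new samples. There are $O(\log T)$ episodes.

Let $\mathcal C$ be the set of $B$-regular kernels whose row $i$ is within $\eta_i:=\sqrt{(B+2\log(SAT))/n_i}$ of the empirical row, for every $i$. By (4), $P\in\mathcal C$ in all episodes with probability at least $1-1/T$. The learner acts arbitrarily if any step below is impossible.

For each state $x$, choose $P^x\in\mathcal C$ attaining $\sup_{P'\in\mathcal C}g_{P'}^*(x)$ within $1/T$. Form an MDP in which action $(a,x)$ at state $s$ has row $P^x_{s,a}$ and reward $r(s,a)$. Since $\mathcal C$ is a product over rows, Lemma 3 for this MDP gives $P^+\in\mathcal C$ and a deterministic $\pi^+$. Whenever $P\in\mathcal C$, they satisfy

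$$g_{P^+}^{\pi^+}(s)\ge g_P^*(s)-1/T\qquad\text{for all }s.\tag{6}$$

Announce $\pi^+$ throughout the episode.

Condition on an episode starting with $P\in\mathcal C$. The chain enters a recurrent class $R$ in expected time at most $H$. Let $n$ be the least value of $n_i$ among the rows used in $R$. The episode then lasts at most $(H+1)n$ further rounds in expectation. By (5) and (6), each of these rounds costs at most $1/T+C\sqrt{\log T/n}$. Since $n\le T$, the episode costs $O(\sqrt{T\log T})$. Summing over episodes proves (ii).

*Proof of (i).* First play uniformly until $2\eta_i<1/B$ for all $i$. This takes $O(\log T)$ rounds in expectation. Afterwards, all members of $\mathcal C$ have the same supports and deletable sets.

In each episode, choose a recurrent class $R$ of $\pi^+$. Set $\bar\pi=\pi^+$ on $R$, and start with $X=\mathcal S\setminus R$. By (F2), as long as $X\neq\varnothing$, some $s\in X$ has an action $a$ with $P^+_{s,a}(X^c)>q$. Set $\bar\pi(s)=a$ and remove $s$ from $X$. Announce the resulting policy $\bar\pi$.

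Under every $Q\in\mathcal U(P)$, each removed state moves with positive probability to $R$ or to a state removed earlier. Thus $R$ is reached almost surely and is never left. Consequently,

$$g_P^{\bar\pi}(s)\ge\min_{y\in R}g_P^{\pi^+}(y)\qquad\text{for all }s.$$

Since $g_P^*$ is constant, (5) and (6) give $\operatorname{gap}_P(\bar\pi)\le1/T+C\sqrt{\log T/n}$. The bound on episode length is unchanged, which proves (i). ∎

## C LOWER BOUNDS

In C.1–C.3, constants depend only on $f,\delta$. The parameter $\eta>0$ is below a sufficiently small constant.

### C.1 The instances

The MDP has a state $j$ with reward one. One action stays at $j$, and all other actions *leave* it.

Leaving starts a sequence of $d$ delay states. Under every action, each delay state advances with probability $\phi$ and otherwise returns to $j$. Here $\phi\in\{1/3,1/2\}$ is chosen so that $q\notin\{\phi,1-\phi\}$. After the delay, the learner descends a balanced binary tree with deterministic transitions. The first action goes left, and all others go right. Delay states and internal tree nodes have reward zero.

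The $m\ge4$ leaves are the *gates* of levels $1,\dots,m$. Each level also has a *decision state*. Both states of level $k$ have reward $r_k:=(k-1)/(m-1)$. There are $d+3m$ states in total.

A gate leads to its own decision state or to $j$. A decision state leads to $j$, or to the gate one level up, one level down, or at the same level. A move past either end stays at the same level.

Let $\ell:=\lfloor m/4\rfloor$. At each level $k\in\{\ell+1,\dots,2\ell\}$, one hidden action is *good* and the others are *bad*. All actions at the other levels are good. We specify the rows separately for the two families.

**Regular family ($\nu=\kappa$).** Gates move to their decision states with probability one. A good action moves to $j$ with probability $q$, and a bad action does so with probability $q-\eta$. Conditional on avoiding $j$, both move up, stay, and move down with probabilities $u,1-2u,u$.

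Choose $u\in(0,1/2)$ so that $q/(1-q)\notin\{u,2u,1-2u,1-u,1\}$. This is possible because $q\ne1/2$. Then every subset mass, except that of $\{j\}$, stays a fixed distance from $q$. The mass of $\{j\}$ is at most $q$. Thus the kernel is $B_0$-regular for a fixed $B_0$.

Set $\alpha_k=\beta_k=u$ and $v:=c_1\eta^{1/\kappa}$. For a good action, the adversary can delete $j$ and move up and down with probability $u$ each. By strict convexity, this is the only feasible row avoiding $j$.

For a bad action, consider the row that avoids $j$ and has probabilities $u-v,1-2u,u+v$. With $t=1/(1-q+\eta)$, its divergence is

$$\theta(q-\eta)+\frac ut\Big[f\big(t(1+v/u)\big)+f\big(t(1-v/u)\big)-2f(t)\Big]\le\delta-\delta\eta+Cv^\kappa.$$

Here we used convexity of $\theta$, the bound $|t-t_\star|\le C\eta\le Cv$, and the upper bound on $f''$. The row is therefore feasible when $c_1$ is small.

**Separated family ($\nu=1$).** Each gate moves to $j$ with a fixed probability $p_0\in(0,\min\{q,1-q\})$, and otherwise to its decision state. Decision states move only up or down.

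Let $y(w)$ be the least $x$ with $(x,1-x)\in\mathcal U((w,1-w))$. The function $y$ is convex and lower semicontinuous on $[0,1]$, hence continuous. It vanishes exactly on $[0,q]$, and $y(1)=1$. Thus it maps $[q,1]$ increasingly onto $[0,1]$. Also $y(w)<w$ on $(0,1)$.

Choose $a\in(1/3,1/2)$ so that neither $y^{-1}(a)$ nor $y^{-1}(1-a)$ equals $1-q$. Set $\alpha_k=a$ for odd $k$ and $\alpha_k=1-a$ for even $k$. Put $\beta_k:=1-\alpha_k$ and $w_k:=y^{-1}(\alpha_k)$. A good action moves up with probability $w_k$, and a bad action with probability $w_k-\eta$. The kernel is $B_0$-separated for a fixed $B_0$.

For a good action, the least feasible upward probability is $\alpha_k$. Set $v:=\eta/3$. By convexity,

$$y(w_k-\eta)\le(1-\eta/w_k)\alpha_k\le\alpha_k-v\le w_k-\eta.$$

Hence the upward probability $\alpha_k-v$ is feasible for a bad action.

**Common properties.** In both families:

1. We have $\alpha_k=\beta_{k+1}$ and $v\asymp\eta^{1/\nu}$.
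2. The adversary can close the set of levels. It can do so while giving good actions the up and down probabilities $(\alpha_k,\beta_k)$, and bad actions $(\alpha_k-v,\beta_k+v)$.
3. The KL divergence from a bad nominal row to the corresponding good row is at most $C_1\eta^2$.
4. Under the nominal kernel, each action at a decision state is followed within two steps by a return to $j$ with probability at least a fixed $c>0$.

The set of levels and $\{j\}$ form a pair as in (F2), so $\delta\ge\delta_f^{\rm bell}(P)$.

From any state, reaching $j$ takes expected time $O(d+\log m)$. Passing the delay takes $O(\phi^{-d})$, and descending the tree takes $O(\log m)$. A gate reaches its decision state with probability at least $1/2$. The diameter is therefore at most $C_2(\phi^{-d}+\log S)$, for some $C_2\ge1$.

### C.2 The loss of a policy

For $\pi\in\Pi$, let $b_k$ be the probability of choosing a bad action at level $k$. Put $\Sigma(\pi):=\sum_kb_k\le\ell$.

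**Lemma 5.** *If $v\ell\le1$, then $\operatorname{gap}_P(\pi)\ge v\Sigma(\pi)/64$. If $\pi$ leaves $j$ with positive probability, then $\operatorname{gap}_P(\pi)\ge1/2$.*

*Proof.* We first show that $g_P^*\ge1/2$ on the levels. Use the policy that stays at $j$ and takes good actions, and fix any feasible kernel. A recurrent class reachable from a level is either $\{j\}$, which has gain one, or a set of levels with no exit to $j$.

In the regular family, all decision rows in such a set equal the unique feasible row avoiding $j$. The class therefore contains every level, and the stationary distribution over levels is uniform. Its gain is $1/2$.

In the separated family, upward probabilities are at least $\alpha_k$ and downward probabilities are at most $\beta_k$. The class is thus an interval of levels ending at $m$. Detailed balance and $\alpha_k=\beta_{k+1}$ make its stationary distribution nondecreasing. Its gain is at least $1/2$.

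Now fix $\pi$, and let the adversary use the rows in property 2. The stationary distribution $\mu$ over levels satisfies

$$\frac{\mu(k+1)}{\mu(k)}=\frac{\alpha_k-vb_k}{\beta_{k+1}+vb_{k+1}}\le e^{-vb_k}.$$

Hence $\mu$ is nonincreasing, and $\mu(\{1,\dots,\ell\})\ge\ell/m\ge1/8$. For $k\le\ell$, we also have $\mu(m+1-k)\le e^{-v\Sigma(\pi)}\mu(k)$ and $1/2-r_k\ge1/4$. Pairing opposite levels gives

$$\frac12-\sum_k\mu(k)r_k=\sum_{k\le m/2}\big(\mu(k)-\mu(m+1-k)\big)\Big(\frac12-r_k\Big)\ge\frac{1-e^{-v\Sigma(\pi)}}{32}\ge\frac{v\Sigma(\pi)}{64}.$$

This proves the first claim.

If $\pi$ can leave $j$, let the adversary also keep the delay rows nominal. From $j$, the chain is absorbed in the levels almost surely and has gain at most $1/2$. Since $g_P^*(j)=1$, the second claim follows. ∎

### C.3 Proof of Theorem 5

Draw the $\ell$ hidden actions independently and uniformly. Let $N_k$ be the total number of samples taken at the decision state of an uncertain level $k$. Let $N:=\sum_kN_k$, and put $n_0:=A/(32C_1\eta^2)$. Expectations without subscripts include the prior.

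*Few samples imply a large gap.* Fix an uncertain level $k$, and condition on the other hidden actions. Let $\mathbb P_a$ be the law of the interaction, including the learner's randomness, when $a$ is good at $k$. Let $\mathbb P_0$ be the law when all actions there are bad.

Stop just before a sample would make the count at level $k$ exceed $n_0$. If $N_{k,a}$ counts the samples of action $a$ before stopping, then $\sum_aN_{k,a}\le n_0$. The chain rule bounds the KL divergence from $\mathbb P_0$ to $\mathbb P_a$, on stopped histories, by $C_1\eta^2\,\mathbb E_0N_{k,a}$.

For a fixed round $t$, let $F_a$ equal $\pi_t(a\mid k)$ if $\pi_t$ is announced before the stop, and zero otherwise. Pinsker's and Jensen's inequalities give

$$\frac1A\sum_a\mathbb E_aF_a\le\frac1A+\sqrt{\frac{C_1\eta^2n_0}{2A}}\le\frac58.$$

Under the prior, the stop occurs with probability at most $\mathbb EN_k/n_0$. Summing over the uncertain levels gives

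$$\mathbb E\,\Sigma(\pi_t)\ge\frac{3\ell}{8}-\frac{\mathbb EN}{n_0}.$$

By Lemma 5, provided $v\ell\le1$,

$$\mathbb EN\le\ell n_0/8\quad\Longrightarrow\quad\mathbb E\operatorname{gap}_P(\pi_t)\ge v\ell/256.\tag{7}$$

The same argument applies to the output of a simulator algorithm.

*Proof of (ii).* Choose $d\in\{0,1,2\}$ with $d\equiv S\pmod3$, so that $\ell\asymp S$. Choose $\eta$ so that $v\ell=512\varepsilon$. This is admissible when $\varepsilon\le\varepsilon_0$, and it gives $\eta\asymp(\varepsilon/S)^\nu$. By (7), the budget must exceed $\ell n_0/8\asymp SA(S/\varepsilon)^{2\nu}$.

*Proof of (i).* Let $d$ be the largest integer with $d\equiv S\pmod3$ and $2C_2\phi^{-d}\le D$. For large $C_0$, we have $d\ge0$, the diameter is at most $D$, and $\phi^{-d}\ge cD$. Also $d\le\log_2D\le S/2$, so $m\ge S/6$ and $\ell\asymp S$.

Start the learner at $j$, and let $\Lambda$ count its departures from $j$. Each departure requires an announced policy that leaves $j$ with positive probability. Lemma 5 therefore gives $\operatorname{Reg}(T)\ge\Lambda/2$.

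A departure passes the delay with probability $\phi^d$. By property 4, it then produces $O(1)$ decision samples in expectation before returning to $j$. Hence $\mathbb EN\le C\phi^d\,\mathbb E\Lambda$, and

$$\mathbb E\operatorname{Reg}(T)\ge cD\,\mathbb EN.$$

Combining this with (7) yields

$$\mathbb E\operatorname{Reg}(T)\ge c\min\{DSA/\eta^2,\ TS\eta^{1/\nu}\}.$$

Choose

$$\eta:=\min\big\{(DA/T)^{\nu/(2\nu+1)},\ (c'/S)^\nu\big\},$$

with $c'$ small enough that $\eta$ is admissible and $v\ell\le1$. The first bound on $\eta$ gives $DA/\eta^2\ge T\eta^{1/\nu}$. The expected regret is therefore at least

$$cTS\eta^{1/\nu}=c\min\big\{S(DA)^{\frac1{2\nu+1}}T^{\frac{2\nu}{2\nu+1}},\ c'T\big\}.$$

The worst-case regret is at least this prior average. ∎

### C.4 Proof of Proposition 1

Take states $j,j',b$ with rewards $1,1/2,0$, and actions *stay* and *move*. Move sends $j$ to $j'$ and $j'$ to $b$. Stay keeps $j'$ fixed. At $j$, stay leads to $b$ with probability $\lambda$ and otherwise remains at $j$. At $b$, both actions lead to $j$ with probability $p$ and otherwise remain at $b$. The learner starts at $j$.

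*No bound on positive entries.* Let $p=q/2$ and $\lambda\in\{0,T^{-2}\}$. The adversary can close $b$. A policy that ever moves at $j$ loses at least $1/2$ from $j$ when $\lambda=0$. A policy that always stays at $j$ has gain zero there when $\lambda>0$, whereas $1/2$ is attainable. The two interaction laws are within $1/T$ in total variation.

*No margin.* Let $\lambda=0$ and $p\in\{q,q+1/T\}$. When $p=q$, the adversary can close $b$, so a policy that ever moves at $j'$ loses $1/2$ from $j'$. When $p>q$, the optimal gain from $j'$ is one, so a policy that always stays there loses $1/2$. The KL divergence between the interaction laws is $O(1/T)$.

*No communication.* Make $j$ absorbing under both actions, and let $p\in\{q/2,(1+q)/2\}$. The preceding comparison at $j'$ still holds, and the two interaction laws are identical.

In each case, the retained assumptions hold with fixed $B,D$. The two gaps of every policy sum to at least $1/2$, and the total variation distance between the interaction laws tends to zero. One of the two models therefore has expected regret at least $(1-o(1))T/4$. ∎
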